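# Coactive Learning of Arbitrary Concave Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In coactive learning a system presents an object, and the user returns one that closes at least a fraction $\alpha$ of the utility gap to the optimum. The standard guarantees assume a utility that is linear in known features, and they grow like $1/\alpha$. We show that for a fixed context, concavity alone permits exponentially smaller regret in every fixed dimension. For any bounded concave utility on a compact convex subset of $\mathbb R^d$, our algorithm has total regret $O_d(\log^{2(d+1)^2}(2/\alpha))$ over any horizon. It needs no features, smoothness or strong concavity, and it never observes a utility value. The exponent must grow with the dimension, since every algorithm has regret $\Omega_d(\log^{d-1}(1/\alpha))$. As a consequence of the upper bound, in fixed dimension, polylogarithmically many evaluations locate an approximate fixed point of a map that is nonexpansive in an unknown norm.

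## 1. Introduction

Many systems are tuned by a person who can improve a proposal but cannot score it or name the best one. Three settings illustrate the pattern.

- **Audio fitting:** A device proposes gains for a few frequency bands, and the listener nudges one of them.
- **Robot teaching:** A robot proposes a pose, and the operator pushes the arm to a somewhat better one.
- **Image editing:** A program proposes exposure and color settings, and the photographer corrects the most visible flaw.

Shivaswamy and Joachims (2012) formalized such interaction as Coactive Learning. They measured the quality of a correction by the fraction $\alpha$ of the possible improvement that it achieves.

A system that always adopts the last correction has total regret at most $1/\alpha$, so it proceeds at the user's own pace. We ask whether a system can be much faster than its user when it has no parametric model of what the user wants.

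There are reasons to doubt this. A correction may be almost tangent to a level set of the utility. By itself it excludes only a ray of candidate optima, whereas a gradient excludes a halfspace. The system cannot ask for a comparison of two objects, because the user picks the second one. Finally, concave functions form an infinite-dimensional class, so corrections can keep revealing local detail that says nothing about the optimum.

This paper makes three contributions. First, we give an algorithm whose regret is polylogarithmic in $1/\alpha$ for every bounded concave utility in fixed dimension. Second, we show that the exponent must be at least $d-1$, and that a power of $1/\alpha$ is unavoidable once $d\ge\log^{1+\epsilon}(1/\alpha)$. Third, we apply the algorithm to fixed-point computation in an unknown norm. All bounds count rounds of interaction, and we do not claim computational efficiency.

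## 2. Related Work

For linear utilities, the Preference Perceptron of Shivaswamy and Joachims (2012) has total regret $O(\sqrt T/\alpha)$. The cutting-plane reduction of Gollapudi et al. (2021) gives $O(d\log T/\alpha)$. Sakaue (2026) reached the optimal $O(\sqrt d)$ for optimal feedback, and the method of Gupta et al. (2026) gives $O(\sqrt d/\alpha)$. These results allow changing contexts, which ours do not. They rely on a finite-dimensional model, while bounded concave functions have metric entropy polynomial in the inverse accuracy (Bronshtein, 1976).

Concave utilities have been studied with stronger feedback. Bandit convex optimization reveals function values (Flaxman et al., 2005). Dueling bandits and comparison oracles let the algorithm choose both objects (Yue and Joachims, 2009; Jamieson et al., 2012). We know of no published bound that improves on $1/\alpha$ for general concave utilities under coactive feedback.

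Closest in spirit is the query complexity of contractions. Chen et al. (2024) and Haslebacher et al. (2025) find fixed points with polynomially many queries in the $\ell_\infty$ and $\ell_p$ norms. They discard the candidates that are closer to the query than to the response, which requires knowing the norm. For general Lipschitz maps, polylogarithmic bounds are impossible (Hirsch et al., 1989). Our Theorem 2 can also be read as a counterpart, for all concave test functions, of the expected fixed points computed by Zhang et al. (2025), which concern linear test functions.

We borrow three ideas. Radon points were used to aggregate candidates by Clarkson et al. (1996). Point selection theorems were used to pierce convex sets by Alon et al. (1992). Nested binary searches underlie the Tarski lower bound of Etessami et al. (2020).

## 3. Coactive Learning Model

We fix one context and omit it from the notation. Finitely many contexts can be served by separate copies of the algorithm.

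The objects form a known nonempty compact convex set $\mathcal Y\subset\mathbb R^d$. The user has an unknown concave utility $U:\mathcal Y\to[0,1]$ with a maximizer $y^*$. In round $t$ the algorithm presents $y_t\in\mathcal Y$ and observes only the returned object $\bar y_t\in\mathcal Y$, which may depend on the whole history. With $\Delta(y)=U(y^*)-U(y)$, the average regret is
$$REG_T=\frac1T\sum_{t=1}^T\Delta(y_t).$$
We call $T\cdot REG_T$ the total regret.

### 3.1. Quantifying Feedback Quality

Following Shivaswamy and Joachims, feedback is *$\alpha$-informative*, for $\alpha\in(0,1]$ and slacks $\xi_t\ge0$, if
$$U(\bar y_t)-U(y_t)\ \ge\ \alpha\,\Delta(y_t)-\xi_t. \tag{1}$$
It is *strictly* $\alpha$-informative if all slacks vanish. We write $\xi=\max_{t\le T}\xi_t$.

## 4. Coactive Learning Algorithms

Our algorithm first runs a search, called Certify, and afterwards follows the user.

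> **Algorithm 1.**
> 1. Run Certify with $\delta=\alpha^2/2$. It presents $y_1,\dots,y_N$ and returns weights $\lambda_1,\dots,\lambda_N$.
> 2. Present $\hat y=\sum_t\lambda_ty_t$.
> 3. In every later round, present the feedback from the previous round.

**Theorem 1.** *For every $d$ there is a constant $C_d$ such that, for every concave $U:\mathcal Y\to[0,1]$, every $T$, and all $\alpha$-informative feedback, Algorithm 1 satisfies*
$$REG_T\ \le\ \frac{\xi}{\alpha}+\frac{C_d\log^{2(d+1)^2}(2/\alpha)}{T}.$$

This follows from a guarantee for Certify that assumes nothing about the user.

**Theorem 2.** *For $\delta\in(0,1/2]$ there is a deterministic procedure Certify with the following property. Whatever objects are returned, it stops after $N=O_d(\log^{2(d+1)^2}(1/\delta))$ rounds and outputs weights $\lambda_t\ge0$ with sum one such that*
$$\sum_{t=1}^N\lambda_t\big(U(\bar y_t)-U(y_t)\big)\le\delta\qquad\text{for every concave }U:\mathcal Y\to[0,1].$$

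**Proof of Theorem 1.** The first $N$ rounds cost at most $N$, so assume $T>N$. Concavity, (1) and Theorem 2 give
$$\Delta(\hat y)\le\sum_t\lambda_t\Delta(y_t)\le\frac{\delta+\xi}{\alpha}. \tag{2}$$
Afterwards (1) gives $\Delta(y_{t+1})\le(1-\alpha)\Delta(y_t)+\xi$. Hence $\Delta(y_{N+1+s})\le(1-\alpha)^s\delta/\alpha+\xi/\alpha$ for all $s\ge0$. The total regret is therefore at most $N+\delta/\alpha^2+T\xi/\alpha$. ∎

The algorithm uses $\alpha$ only to choose $\delta$. Any lower bound on $\alpha$ can be used instead, and it enters the bound only through its logarithm.

Sections 4.1–4.4 prove Theorem 2. There $B=1/\delta$ and $L=\log(2B)$, and $O(\cdot)$ hides factors that depend only on $d$.

### 4.1. Hypotheses and Merging

A *hypothesis* is a convex function $f:\mathcal Y\to\mathbb R$ with $\sup f-\inf f\le B$. It represents the cost $-U/\delta$. Let $\mathcal V$ be the set of hypotheses with
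$$f(\bar y_t)\le f(y_t)-1\quad\text{in all rounds so far.}$$
The aim of Certify is to make $\mathcal V$ empty.

The set $\mathcal V$ is known to the algorithm. It is closed under convex combinations and under adding constants. It only shrinks, so an inequality established for all $f\in\mathcal V$ stays true. Statements about $\mathcal V$, and about sets defined from it, always refer to its current value.

We need a finite set that contains an improvement on every presented point. By John's theorem, in suitable coordinates on its affine hull, $\mathcal Y$ contains the unit ball and lies in the ball of radius $d$. Put $s=1/(2B)$ and let $G$ be a maximal $s$-separated subset of $\mathcal Y$. Then $\log|G|=O(L)$, and $G$ meets $(1-s)y+s\mathcal Y$ for every $y\in\mathcal Y$. On that set each hypothesis is at most $f(y)+1/2$. Taking $y$ to be the feedback gives
$$\text{once $q$ has been presented, some $z\in G$ has } f(z)\le f(q)-\tfrac12\text{ for all }f\in\mathcal V. \tag{3}$$

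The main subroutine is $\mathrm{Merge}_k$, for $1\le k\le d+1$. Given $v_0,\dots,v_k\in\mathcal Y$, it interacts with the user and returns $x\in\mathcal Y$ such that
$$f(x)\le\max_{i\ne j}f(v_i)\qquad\text{for all }f\in\mathcal V\text{ and all }j. \tag{4}$$
Thus $x$ is no worse than the second worst input, under every surviving hypothesis. We call the use of (4) with index $j$ *dropping* $v_j$. By the closure properties of $\mathcal V$, inequality (4) also holds for positive linear combinations of members of $\mathcal V$ plus constants.

$\mathrm{Merge}_{d+1}$ needs no interaction. By Radon's theorem its $d+2$ inputs split into two groups whose convex hulls share a point $x$. Each $v_j$ is absent from one group, so convexity gives (4).

At the other end, $\mathrm{Merge}_1$ returns a point at least as good as both of its inputs. It substitutes for the comparison that the system cannot request. We will construct $\mathrm{Merge}_k$ from $\mathrm{Merge}_{k+1}$, and then Certify from $\mathrm{Merge}_1$.

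### 4.2. A Piercing Game

Both constructions use the following game. Call a family of convex subsets of $\mathcal Y$ *anchored* if it is empty or all its members share a point of $G$. The player sees an anchored family $\mathcal K$ and names a point $w\in\mathcal Y$. The opponent then replaces $\mathcal K$ by an anchored family in which every member avoids $w$ and is contained in a member of $\mathcal K$.

The members may be very thin, and their common point may change with each move. The player nevertheless wins quickly.

**Lemma 3.** *The player can make the family empty in $O(L^{d+1})$ moves.*

**Proof.** We use the following selection theorem (Karasev, 2012, following Gromov, 2010). For any $d+1$ independent, absolutely continuous random points in $\mathbb R^d$, some fixed point lies in their convex hull with probability at least $1/(d+1)!$.

The same holds for uniform distributions on finite sets $Z_1,\dots,Z_{d+1}$. Indeed, spread each point over a ball of radius $\epsilon$. This gives a point within $\epsilon$ of the hulls of at least a $1/(d+1)!$ fraction of the tuples. Now let $\epsilon\to0$ along a subsequence on which these tuples are the same and the points converge.

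Call a tuple of points *covered* if some member of the family contains all of them. For nonempty $Z_1,\dots,Z_m\subseteq G$, let $\pi(Z_1,\dots,Z_m)$ be the covered fraction of $Z_1\times\dots\times Z_m$. For $m=0$ this equals $1$ if the family is nonempty and $0$ otherwise. No move increases any of these fractions.

Put $c=1/(d+2)!$. We show by downward induction on $m\le d+1$ that, for any $Z_1,\dots,Z_m$, the player can achieve
$$\pi(Z_1,\dots,Z_m)<(1-c)^m \tag{5}$$
in $O(L^{d+1-m})$ moves. The case $m=0$ is the lemma.

For $m=d+1$, name the point $w$ given by the selection theorem. Members are convex, so afterwards no tuple with $w$ in its hull is covered. Hence $\pi\le1-1/(d+1)!<(1-c)^{d+1}$.

For $m\le d$, suppose that (5) fails, and let
$$Z=\{z\in G:\ \pi(Z_1,\dots,Z_m,\{z\})\ge(1-c)^m\}.$$
This set contains the common point of the family, so it is nonempty. Use the induction hypothesis to achieve $\pi(Z_1,\dots,Z_m,Z)<(1-c)^{m+1}$, and then recompute $Z$. The new set $Z'$ is contained in $Z$ and satisfies
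$$|Z'|(1-c)^m<|Z|(1-c)^{m+1}.$$
So $Z$ shrinks by a factor $1-c$. This can happen only $O(L)$ times before (5) holds. ∎

### 4.3. Improving on Interpolation

Fix $1\le k\le d$, and put $n=k+1$, $\gamma=1/(12n^3)$ and $\zeta=\gamma/4$.

Suppose a convex function is at most $r$ at one of $n$ points and at most $0$ at the others. At their barycenter it is at most $r/n$. The next lemma improves this by a constant factor, with a single point that serves all $n$ cases.

**Lemma 4.** *Let $x_0,\dots,x_k\in\mathcal Y$ and $r_0,\dots,r_k\in(0,B]$, and define*
$$\mathcal V_j=\{f\in\mathcal V:\ f(x_j)\le r_j,\ \ f(x_i)\le0\text{ for }i\ne j\}.$$
*With $O(L^{d+2})$ calls to $\mathrm{Merge}_{k+1}$ and $O(L^{d+1})$ further rounds, one can find $x\in\mathcal Y$ such that $f(x)\le(1-\zeta)r_j/n$ for all $j$ and all $f\in\mathcal V_j$.*

**Proof.** Let $\mathcal G_j=\{f/r_j:f\in\mathcal V_j\}$, and put
$$\theta=\frac1n-\gamma\ \ge\ \frac1{2n},\qquad h=\frac{\gamma}{2B},\qquad \hat g=\max(g,\theta).$$
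We keep a current point $q$, initially the barycenter of the $x_i$. A move from $q$ to $q'$ is *safe* if $\hat g(q')\le\hat g(q)$ for all $g\in\bigcup_j\mathcal G_j$. We make only safe moves, so $\theta\le\hat g(q)\le1/n$ throughout.

*Claim.* For any $w\in\mathcal Y$, safe moves using $O(L)$ calls to $\mathrm{Merge}_{k+1}$ reach a point $q$ such that, for some $j$,
$$\hat g(q)<\hat g(w)+h\qquad\text{for all }g\in\mathcal G_j. \tag{6}$$

*Proof of the claim.* We maintain numbers $D_j$ with $\hat g(q)-\hat g(w)\le D_j$ for all $g\in\mathcal G_j$. Initially $D_j=\gamma$. While all $D_j\ge h$, set
$$\beta=\tfrac12\max_jD_j,\qquad\tau=\beta/\theta,\qquad\tau'=\beta/\theta^2,$$
so that $\tau\le\tau'\le2n^2\gamma\le1/6$. Then compute
$$u=\mathrm{Merge}_{k+1}\big((1-\tau)q+\tau x_0,\ \dots,\ (1-\tau)q+\tau x_k,\ w\big),$$
$$q'=\mathrm{Merge}_{k+1}\big((1-\tau')u+\tau'x_0,\ \dots,\ (1-\tau')u+\tau'x_k,\ q\big).$$

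Consider the functions that survive both calls. For $g\in\mathcal G_j$, write $g^\circ=g-\hat g(q)$. Then
$$g^\circ(q)\le0,\qquad g^\circ(x_i)\le\mathbf 1[i=j]-\theta. \tag{7}$$
Call $g\in\mathcal G_j$ *deep* if $\hat g(q)-\hat g(w)\ge D_j/2$. A deep function has $g^\circ(w)\le-D_j/2$.

In the first call, $g^\circ$ is at most $\tau\mathbf 1[i=j]-\beta$ at the input built from $x_i$. Dropping $w$ gives
$$g^\circ(u)\le\tau\qquad\text{for every }g\in\mathcal G_j. \tag{8}$$
Dropping the input built from $x_j$ gives
$$g^\circ(u)\le-D_j/2\qquad\text{for every deep }g\in\mathcal G_j. \tag{9}$$

In the second call, (7) and (8) show that $g^\circ\le(1-\tau')\tau-\tau'\theta\le0$ at the input built from $x_i$, whenever $i\ne j$. Dropping the input built from $x_j$ gives $g^\circ(q')\le0$. The move to $q'$ is therefore safe.

To see that it makes progress, take any deep $g_j\in\mathcal G_j$, one for each $j$, and let $S=\sum_jg_j^\circ$. By (9), $S(u)\le-\beta$. By (7), $S(x_i)\le1-n\theta=n\gamma$ for every $i$. Apply (4) to $S$ in the second call, dropping $q$:
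$$S(q')\le-(1-\tau')\beta+\tau'n\gamma=-\beta\Big(1-\tau'-\frac{n\gamma}{\theta^2}\Big)\le-\frac\beta2.$$
The last step uses $n\gamma/\theta^2\le4n^3\gamma=1/3$.

It follows that, for some $j$, every deep $g\in\mathcal G_j$ has $g^\circ(q')\le-\beta/(2n)\le-D_j/(4n)$. Otherwise we could choose a violating function for each $j$ and contradict the bound on $S(q')$.

For this $j$, every deep $g\in\mathcal G_j$ satisfies
$$\hat g(q')-\hat g(w)\le\max\Big\{0,\ \hat g(q)-\frac{D_j}{4n}-\hat g(w)\Big\}\le\Big(1-\frac1{4n}\Big)D_j.$$
For the other $g\in\mathcal G_j$ the left side is less than $D_j/2$, because the move is safe. So we may move to $q'$ and multiply $D_j$ by $1-1/(4n)$. The other $D_i$ remain valid. Since $\gamma/h=2B$, some $D_j$ falls below $h$ within $O(L)$ repetitions. This proves the claim.

*Applying the piercing game.* Call $g$ *active* if $g(q)\ge\theta+h$. For each tuple of active functions $g_j\in\mathcal G_j$, $j=0,\dots,k$, form the convex set
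$$\{z\in\mathcal Y:\ \hat g_j(z)\le\hat g_j(q)-h\text{ for all }j\}.$$
Safe moves and new feedback can only shrink these sets or remove tuples. Once $q$ has been presented, the family is anchored. Indeed, $h\le1/(2r_j)$, so the point $z$ of (3) has $g(z)\le g(q)-h$, and an active $g$ also has $\theta\le g(q)-h$.

We now play the game of Lemma 3. We first present the initial $q$. Whenever the player names $w$, we apply the claim and present the new $q$. By (6), every remaining set avoids $w$.

After $O(L^{d+1})$ moves the family is empty, so some $\mathcal G_j$ has no active function. Every $g\in\mathcal G_j$ then has $g(q)<\theta+h\le1/n-2\zeta$. Return $x=(1-\zeta)q+\zeta x_j$. For $g\in\mathcal G_i$ with $i\ne j$, convexity gives $g(x)\le(1-\zeta)/n$. For $g\in\mathcal G_j$ it gives
$$g(x)\le(1-\zeta)\Big(\frac1n-2\zeta\Big)+\zeta\le\frac{1-\zeta}n.\qquad∎$$

### 4.4. Completing the Recursion

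Repeated use of this constant-factor gain yields an exact merge.

**Lemma 5.** *For $1\le k\le d$, $\mathrm{Merge}_k$ can be carried out with $O(L^{k+1})$ applications of Lemma 4 and one further round.*

**Proof.** Given $v_0,\dots,v_k$, let
$$\mathcal W_j=\{f\in\mathcal V:f(v_i)\le0\text{ for }i\ne j\}.$$
Since $\mathcal V$ is closed under adding constants, it suffices to find a point at which every member of every $\mathcal W_j$ is at most $0$.

Say that $x$ *attains* $c\in(0,\infty)^n$ if $f(x)\le c_j$ for all $j$ and all $f\in\mathcal W_j$. Such a point also attains every coordinatewise larger vector. If $c_j\ge B$ for some $j$, then $v_j$ attains $c$.

Put $\sigma=\zeta^2/(2n)$ and $\Pi(c)=\prod_jc_j$. A *grid vector* is one whose coordinates are integer powers of $e^\sigma$. Consider the grid vectors with $\Pi(c)\ge1$ and $\max_jc_j<B$. Their coordinates lie in $[B^{-k},B)$, so there are $O(L^{k+1})$ of them. We attain them in order of decreasing $\Pi$.

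Given the next such $c$, define
$$a=\frac{c}{1+\zeta(1-\zeta)/n},\qquad r=\zeta a,\qquad c^{(i)}=a+r_ie_i\quad(0\le i\le k),$$
where $e_i$ is the $i$th unit vector. Then $r_j\le B$, and
$$\frac{\Pi(c^{(i)})}{\Pi(c)}=\frac{1+\zeta}{(1+\zeta(1-\zeta)/n)^n}\ \ge\ e^{\zeta-\zeta^2/2-\zeta(1-\zeta)}=e^{n\sigma}.$$
Rounding $c^{(i)}$ down to a grid vector divides its product by strictly less than $e^{n\sigma}$. The rounded vector thus has a larger product than $c$, and we already hold a point $x_i$ that attains it.

Apply Lemma 4 to $x_0,\dots,x_k$ and $r$. If $f\in\mathcal W_j$, then $f-a_j\in\mathcal V_j$. The returned point therefore has
$$f(x)\le a_j+(1-\zeta)r_j/n=c_j,$$
so it attains $c$.

Eventually we hold a point that attains $(1,\dots,1)$. Present it and return the feedback, at which every surviving member of every $\mathcal W_j$ is at most $0$. ∎

**Proof of Theorem 2.** Certify presents an arbitrary point $q$ and plays the game of Lemma 3 on the family
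$$\{z\in\mathcal Y:f(z)\le f(q)-\tfrac12\},\qquad f\in\mathcal V.$$
When the player names $w$, Certify replaces $q$ by $\mathrm{Merge}_1(q,w)$ and presents it. By (4), the surviving sets shrink and avoid $w$. By (3), the family is anchored. Hence $\mathcal V$ is empty after $O(L^{d+1})$ moves.

Let $Q_k$ bound the number of rounds used by $\mathrm{Merge}_k$. Then $Q_{d+1}=0$, and Lemmas 4 and 5 give $Q_k+1=O(L^{k+d+3})(Q_{k+1}+1)$. Thus $N=O(L^p)$, where
$$p=d+1+\sum_{k=1}^d(k+d+3)=\frac{3d^2+9d+2}{2}\le2(d+1)^2.$$

It remains to find the weights. As $U$ ranges over the concave functions from $\mathcal Y$ to $[0,1]$, the vectors $(U(\bar y_t)-U(y_t))_{t\le N}$ form a convex subset of $\mathbb R^N$. This set is disjoint from $[\delta,\infty)^N$, since otherwise some $-U/\delta$ would belong to $\mathcal V$. A separating hyperplane has a nonzero, nonnegative normal. Scaling that normal to have sum one gives $\lambda$. ∎

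### 4.5. Lower Bound

We next show that the exponent in Theorem 1 must grow with $d$.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $m,K\ge1$ be integers and $d=mK+1$, and suppose that $\ell=\log\frac1{5\alpha}\ge CK\log d$. Put*
$$b=\frac{m\ell}{8K\log(2m+1)}.$$
*For every randomized algorithm on $[0,1]^d$ and every $T\ge b^K$, there are a concave utility and a strictly $\alpha$-informative user for which the expected total regret is at least $\lfloor b^K\rfloor/10$.*

With $m=1$ the bound is $\Omega_d(\log^{d-1}(1/\alpha))$.

For fixed $\epsilon\in(0,1]$ and small $\alpha$, we can instead take $m=\lceil\ell^\epsilon\rceil$ and let $K$ be a small constant times $\ell/\log\ell$. Then $b\ge m$, and the bound is $\alpha^{-\Omega(\epsilon)}$ in dimension at most $\ell^{1+\epsilon}$. Adding coordinates that the utility ignores extends this to all higher dimensions.

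**Proof.** We construct a user who corrects a block of coordinates only after all less important blocks are nearly right.

*A random field.* For $0\le n<d$ there is a random smooth $g:\mathbb R^n\to[-1,1]$ with three properties:

- its first two derivatives have norm at most an absolute constant times $d^3$;
- each value has density at most $d/2$;
- its values at points pairwise more than $1$ apart in $\ell_\infty$ are independent.

For $n=0$, take a uniform constant. For $n\ge1$, let $\eta=1/(2n+2)$. Choose a smooth $\varphi:\mathbb R\to[0,1]$ that is supported on $[0,1]$ and equals $1$ on $[\eta,1-\eta]$, with first and second derivatives of order $1/\eta$ and $1/\eta^2$. With independent $g_{s,c}$ uniform on $[-1,1]$, set
$$g(x)=\frac1{n+1}\sum_{s=0}^n\ \sum_{c\in\mathbb Z^n}g_{s,c}\prod_{i=1}^n\varphi(x_i-c_i-2s\eta).$$
For each $i$, at most one shift $s$ puts $x_i-2s\eta$ at distance less than $\eta$ from $\mathbb Z$. So one of the products equals $1$, which gives the density bound. For each $s$ the products are supported on nonoverlapping unit cubes, which gives the other two properties.

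*The utility.* Write $y=(y_0,y_1,\dots,y_K)$, where $y_0\in\mathbb R$ and $y_k\in\mathbb R^m$; in this proof subscripts on $y$ denote blocks. Let $H_k:\mathbb R^{m(k-1)}\to[-1,1]^m$ consist of copies of the field, all independent. The first two derivatives of every $H_k$ have operator norm at most $P=C_0d^4$, for an absolute constant $C_0\ge1$. Put
$$\nu=\frac1{10dP},\qquad\omega=e^{-\ell/(2K)},\qquad\rho_k=\omega^k,\qquad a_k=\nu\rho_{k-1}.$$
Since $\omega\le d^{-C/2}$, a large enough $C$ ensures $6d\omega/\nu\le\sqrt\omega$ and $4d\omega^{1/4}\le1/2$.

We work on the box $[-1,1]\times\prod_k[-a_k,a_k]^m$, which is affinely equivalent to the cube. With an independent uniform sign $\chi$, define
$$\mu_k(y)=a_kH_k\Big(\frac{(y_1,\dots,y_{k-1})}{\rho_{k-1}}\Big),\qquad f(y)=(y_0-\chi)^2+\sum_{k=1}^K\|y_k-\mu_k(y)\|^2.$$
Here $\|D\mu_k\|\le\nu P$ and $\|D^2\mu_k\|\le\nu P/\rho_{k-1}$. Along a unit vector $v$, the second derivative of the $k$th summand therefore differs from $2\|v_k\|^2$ by at most
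$$4\nu P+2(\nu P)^2+4\sqrt m\,\nu^2P\le1/d.$$
Hence $I\preceq\nabla^2f\preceq3I$ on the box. Also $\min f=0$ and $f\le5$. We take $U=1-f/5$.

*The user.* For each level $k$ the user keeps a list of *representatives* in $\mathbb R^{mk}$. A representative $x$ *passes* if $\|x_k-\mu_k(x)\|_\infty\le6\rho_k$. Otherwise its outcome is the first offending coordinate together with the sign of the error. There are $2m+1$ possible outcomes, counting a pass.

Given $y$, the user examines the levels $k=K,K-1,\dots,1$ in turn. At level $k$ she takes the first representative within $\ell_\infty$ distance $2\rho_k$ of $(y_1,\dots,y_k)$. If there is none, she adds this point to the list and takes it. If the representative passes, she goes on to the next level. Otherwise she moves the offending coordinate of $y$ by $\rho_k$ against the sign of the error and returns the result.

Let $t^*$ be the first round in which all levels pass. From that round on she returns the optimum.

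Suppose the user corrects coordinate $i$ of block $k$. The error $y_{k,i}-\mu_{k,i}(y)$ is within $2\rho_k+2\rho_k\sqrt d\,\nu P\le3\rho_k$ of the representative's error. So it has the same sign and exceeds $3\rho_k$ in size, and the move stays in the box.

Later blocks contribute at most $4\sqrt m\,K\nu^2P\rho_k\le\rho_k$ to this partial derivative of $f$. Thus $f$ has slope at most $-5\rho_k$ in the direction of the move, and it decreases by at least
$$5\rho_k^2-\tfrac32\rho_k^2\ \ge\ \omega^{2K}=5\alpha.$$
The feedback is therefore strictly $\alpha$-informative.

*Counting rounds.* If $t^*$ is finite, let $n_k$ be the length of list $k$ in round $t^*$, and let $n_0=1$.

Fix $k$, and condition on $\chi$, the algorithm's randomness, and all fields except $H_k$. The presented objects and the lists up to round $t^*$ are then determined by the string of outcomes of the level-$k$ representatives.

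Consider a string that leads to $n_{k-1}=s$. For $k\ge2$, each representative at level $k-1$ was created after a pass at level $k$. This gives $s$ passing level-$k$ representatives whose first $k-1$ blocks are pairwise more than $2\rho_{k-1}-4\rho_k\ge\rho_{k-1}$ apart. For $k=1$ we have $s=1$, and round $t^*$ supplies one pass.

These $s$ points are determined by the string, and the values of $\mu_k$ at them are independent. Each coordinate passes with probability at most $(12\rho_k/a_k)(d/2)\le\sqrt\omega$. So the string occurs with probability at most $\omega^{ms/2}$.

There are at most $2(2m+1)^{bs}=2\omega^{-ms/4}$ strings of length less than $bs$. Hence
$$\Pr[t^*<\infty\text{ and }n_k<b\,n_{k-1}]\le\sum_{s\ge1}2\omega^{ms/4}\le4\omega^{1/4}.$$
Since $t^*\ge n_K$, a union bound over $k$ gives $\Pr[t^*\ge b^K]\ge1/2$.

The time $t^*$ and the objects presented up to it are independent of $\chi$. Each of those rounds therefore has conditional expected regret at least $\mathbf E_\chi(y_0-\chi)^2/5\ge1/5$. This proves the bound on average over the instance, and hence for some instance. ∎

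### 4.6. Fixed Points in an Unknown Norm

Theorem 2 also applies when the feedback comes from an iterative numerical method.

**Corollary 7.** *Let $F:\mathcal Y\to\mathcal Y$ be nonexpansive in an unknown norm in which $\mathcal Y$ has diameter at most $1$. For $\epsilon\in(0,1/2]$, a point with $\|F(\hat y)-\hat y\|\le3\epsilon$ can be found with $O_d(\log^{2(d+1)^2}(1/\epsilon))$ evaluations of $F$.*

**Proof.** Fix $v\in\mathcal Y$ and answer each presented $y$ with $(1-\epsilon)F(y)+\epsilon v$. This map is a $(1-\epsilon)$-contraction; let $z$ be its fixed point. The answers are strictly $\epsilon$-informative for $U(y)=1-\|y-z\|$. Run Certify with $\delta=\epsilon^2$. As in (2), $\|\hat y-z\|\le\epsilon$. Since $\|F(z)-z\|\le\epsilon$, the triangle inequality gives the claim. ∎

## 5. Conclusions

In every fixed dimension, a system that knows only that the utility is concave can reduce the $1/\alpha$ regret of following its user to a power of $\log(1/\alpha)$. The best exponent lies between $d-1$ and $2(d+1)^2$, and we have not determined it. It also remains open whether the computation can be made as cheap as the interaction, and whether the largest slack in Theorem 1 can be replaced by the average slack. Lemma 4 adds hypotheses together, so quasi-concave utilities would need a different argument.

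## References

- Alon, N., Bárány, I., Füredi, Z., and Kleitman, D. Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*, 1992.
- Bronshtein, E. M. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.
- Chen, X., Li, Y., and Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.
- Clarkson, K., Eppstein, D., Miller, G., Sturtivant, C., and Teng, S.-H. Approximating center points with iterative Radon points. *International Journal of Computational Geometry and Applications*, 1996.
- Etessami, K., Papadimitriou, C., Rubinstein, A., and Yannakakis, M. Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS*, 2020.
- Flaxman, A., Kalai, A., and McMahan, H. B. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., and Schneider, J. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.
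- Gromov, M. Singularities, expanders and topology of maps, Part 2. *Geometric and Functional Analysis*, 2010.
- Gupta, A., Guruganesh, G., Lin, H., Mirrokni, V., Paes Leme, R., and Woodruff, D. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
- Haslebacher, S., Lill, J., Schnider, P., and Weber, S. Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089, 2025.
- Hirsch, M., Papadimitriou, C., and Vavasis, S. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
- Jamieson, K., Nowak, R., and Recht, B. Query complexity of derivative-free optimization. *NIPS*, 2012.
- Karasev, R. A simpler proof of the Boros–Füredi–Bárány–Pach–Gromov theorem. *Discrete & Computational Geometry*, 2012.
- Sakaue, S. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
- Shivaswamy, P. and Joachims, T. Online structured prediction via coactive learning. *ICML*, 2012.
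- Yue, Y. and Joachims, T. Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*, 2009.
- Zhang, B. H., Anagnostides, I., Tewolde, E., Berker, R. E., Farina, G., Conitzer, V., and Sandholm, T. Learning and computation of Φ-equilibria at the frontier of tractability. *EC*, 2025.
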